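# How Small Can the Neural Correlation Function Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Correlation Function (NCF) governs the escape of gradient flow from sparse saddle points, and it selects the neurons added by Neuron Pursuit (NP). This paper determines how small its maximum can be, over all residuals of unit norm, for homogeneous ReLU and Leaky ReLU networks on $n$ random inputs in $\mathbb R^d$. For two-layer ReLU networks the answer is asymptotic to $\pi\beta/(4\log(n/d))$, where $\beta=0.2801\ldots$ is Bernstein's constant, and every extremal residual is close to a single outlier. A third layer raises the order to $1/\sqrt{\log(n/d)}$, and no further depth or width improves it. We then use these results to find the flattest sparse saddle points of three-layer Leaky ReLU networks, and to prove that two-layer NP converges linearly for arbitrary labels.

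## 1 Introduction

Neural networks trained from small initialization tend to move from one saddle point to the next, becoming more complex at each transition (Li et al., 2021; Jacot et al., 2021; Kunin et al., 2025). Near such a saddle point, the small weights evolve so as to correlate their contribution with the residual. The largest available correlation limits the speed of escape.

Kumar and Haupt (2025) analyze this mechanism for deep homogeneous networks, where the correlation is measured by the NCF. They also turn it into a greedy training algorithm, NP. Their descent guarantee requires the NCF to have a positive maximum. They report that the NCF sometimes vanishes identically with ReLU, that they did not see this with Leaky ReLU, and that convergence of NP is open.

This suggests a quantitative question: *how small can the maximum of the NCF be, relative to the residual, and does depth help?* The residual at a saddle point depends on the inputs through all of the preceding training. In a deep network it is also multiplied by data-dependent gates. We therefore ask for a bound that holds for all residuals at once.

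Two lines of work come closest. Bantzis et al. (2025) show that the optimal escape speed at the origin, which is a normalized maximum of the NCF, is non-decreasing in depth. They also give an eight-point dataset on which a wide three-layer network beats every rank-one network. They do not estimate the speed in terms of $n$ and $d$. Separations between depths two and three in terms of weight norm are known for particular targets (Parkinson et al., 2024), but these do not control the worst case.

In their study of memorization, Bubeck et al. (2020) construct a unit-norm neuron whose correlation with a residual $r$ is $\|r\|_2/\mathrm{polylog}(n)$. The power of the logarithm grows with $\log n/\log d$. Their neuron has a bias, and the entries of $r$ must be $\widetilde O(\|r\|_2/\sqrt d)$. The networks of Kumar and Haupt have no biases, and we will see that the residuals excluded by this condition determine the answer. To our knowledge, the worst-case order of their NCF was not known at any depth.

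### 1.1 Our Contributions

Theorem 2 gives the exact asymptotics of the worst-case NCF for two layers and describes the extremal residuals. Theorem 3 gives its order for every depth $L\ge3$, with constants independent of $L$. Theorem 4 shows that the logarithms are caused only by a few large entries of the residual.

In Section 3.3 we pass from the origin to sparse saddle points, and obtain matching bounds for three-layer Leaky ReLU networks. In Section 4 we prove that two-layer NP, with a prescribed scale for the new neuron, reaches relative error $\epsilon$ after $O\big(\frac nd\log^2\frac nd\,\log\frac1\epsilon\big)$ iterations.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $z_+=\max(z,0)$. The inputs are the columns of $X=[x_1,\dots,x_n]$, and $G_{ij}=x_i^\top x_j$. A subscript $S$ restricts a vector, or the columns of $X$, to an index set. The symbols $Z$ and $g$ denote standard Gaussians in $\mathbb R$ and $\mathbb R^d$. Throughout,
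$$\Lambda:=\log(n/d).$$

## 2 Background

**Feed-forward networks.** Fix $\alpha\in[0,1)$ and let
$$\sigma(z)=\max(z,\alpha z)=\tfrac{1+\alpha}2z+\tfrac{1-\alpha}2|z|.$$
An $L$-layer network has scalar output $\mathcal H(x;W)=W_L\sigma(\cdots\sigma(W_1x)\cdots)$. For labels $y$, the residual is $r=y-\mathcal H(X;W)$ and the loss is $\frac12\|r\|^2$.

**The NCF at the origin.** The constrained NCF problem maximizes $r^\top\mathcal H(X;W)$ subject to $\sum_l\|W_l\|_F^2=1$. By homogeneity, its supremum over all widths is $L^{-L/2}N_L(r)$, where
$$N_L(r):=\sup\Big\{r^\top\mathcal H(X;W):\ \prod_l\|W_l\|_F\le1\Big\}.$$
For two layers a single neuron attains the supremum, so
$$N_2(r)=\max_{\|a\|=1}\Big|\sum_i r_i\sigma(a^\top x_i)\Big|.$$

**The NCF at a sparse saddle point.** Take a stationary point and pad each hidden layer with neurons whose weights are zero. Kumar and Haupt (2025) associate with hidden layer $l$ the problem
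$$\mathcal N^{(l)}:=\max_{\|a\|^2+\|b\|^2=1}\ \sum_i r_i\,(p_{l,i}^\top b)\,\sigma\big(a^\top x_i^{(l-1)}\big).\tag{1}$$
Here $x_i^{(l-1)}$ is the output of layer $l-1$ on the input $x_i=x_i^{(0)}$. The vector $p_{l,i}$ is the gradient of the network output with respect to the pre-activations of layer $l+1$. At a kink, we allow any value $\sigma'(0)\in[\alpha,1]$.

**Bernstein's constant.** We use the following result of Bernstein (1914, 1938); see also Lubinsky (2007). The numerical value is due to Varga and Carpenter (1985).

**Lemma 1.** *Let $E_m$ be the error of best uniform approximation of $|s|$ on $[-1,1]$ by polynomials of degree $m$. Then $mE_m\to\beta=0.28016\ldots$. Moreover,*
$$\beta=\inf_B\ \sup_{w\in\mathbb R}\big||w|-B(w)\big|,$$
*where $B$ ranges over entire functions of exponential type at most one.*

## 3 The Smallest Value of the NCF

Our object of study is
$$\kappa_L:=\min_{\|r\|=1}N_L(r).$$

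**Assumption 1.** *The inputs are independent and uniform on $\mathbb S^{d-1}$. Also $d\to\infty$, $n/d\to\infty$, and $n\le d^q$ for a fixed $q$.*

"With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ depend only on $q$ and $\alpha$, unless stated otherwise.

### 3.1 An Informal Analysis

This subsection is heuristic. Put $r_1=1$, and give every other sample a tiny residual that depends on $x_i^\top x_1$. For a unit neuron with $s=a^\top x_1$, the first sample contributes $\sigma(s)$. By the Hermite expansion, the other samples together contribute a power series in $s$, which we choose to cancel $\sigma(s)$.

The sampling error is about $\sqrt{d/n}$ times the size of the coefficients. We can therefore afford any function that is analytic in the unit disc and has size at most $e^{\Lambda/2}$ there.

The map $s=\tanh w$ carries the strip $|\mathrm{Im}\,w|<\pi/4$ onto the disc. A function of exponential type $\tau$ grows by $e^{\pi\tau/4}$ across this strip, so we can afford $\tau=2\Lambda/\pi$. By Lemma 1, the kink of $\sigma$ then leaves an error of $\frac{1-\alpha}2\cdot\frac\beta\tau$.

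A third layer offers another way to find the outlier. The first layer can compute $\|x\|/\sqrt d$ with bounded weights, and the second can use it as a bias. A threshold of order $\sqrt{\Lambda/d}$ silences almost all of the other samples, at the cost of a factor $\sqrt\Lambda$ in the weights.

### 3.2 Main Results

The first theorem shows that the above construction is optimal, including its constant.

**Theorem 2.** *Under Assumption 1,*
$$\kappa_2\,\log(n/d)\ \longrightarrow\ \frac{(1-\alpha)\pi\beta}{4}\qquad\text{in probability.}$$
*Moreover, for each $\epsilon>0$, w.h.p. every unit vector attaining $\kappa_2$ satisfies $\|r\|_\infty\ge1-\epsilon$.*

For ReLU the limit is $0.2200\ldots$. The hardest residual is one outlier, hidden by a perturbation of vanishing norm on the other samples. The proof is in Appendix B.2.

We next turn to deeper networks.

**Theorem 3.** *Under Assumption 1, w.h.p. and simultaneously for all $L\ge3$,*
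$$\frac{c}{\sqrt{\log(n/d)}}\ \le\ \kappa_L\ \le\ \frac1{\sqrt{\log(n/d)}}.$$

Thus the order of the worst-case escape speed changes exactly once with depth, between two and three layers. A single residual gives the upper bound for all depths and widths. The proof is in Appendix B.3.

The gain from depth requires width. NP starts with one neuron per layer. When the product of its weight norms is one, such a chain computes $c_1\sigma(a^\top x)+c_2\sigma(-a^\top x)$ with $\|a\|=1$ and $|c_1|+|c_2|\le2/(1-\alpha)$. On the extremal labels of Theorem 2, the first step of NP therefore falls short of the optimal NCF by a factor of at least $c\sqrt\Lambda$, at every depth $L\ge3$.

Both lower bounds rely on the following result. Define
$$\mathcal B:=\{v:\|v\|\le1,\ \|v\|_\infty\le1/\Lambda\},\qquad \nu(r):=\max_{v\in\mathcal B}r^\top v.$$

**Theorem 4.** *Under Assumption 1, w.h.p. $N_2(r)\ge c\,\nu(r)$ for all $r\in\mathbb R^n$.*

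We always have $\nu(r)\ge\|r\|/\Lambda$, and $\nu(r)=\|r\|$ as soon as $\|r\|_\infty\le\|r\|/\Lambda$. So there is no logarithmic loss for residuals without large entries. The proof is in Appendix B.1.

### 3.3 Sparse Saddle Points

Because Theorem 2 holds for all residuals, it also applies after the residual is multiplied by the gates of a deep network. Let $P$ be the matrix with rows $p_{1,i}^\top$.

**Theorem 5.** *Under Assumption 1, the following hold w.h.p.*

*(i) For every depth, all weights and all labels, $\mathcal N^{(1)}\ge\frac12\kappa_2\|\mathrm{diag}(r)P\|$.*

*(ii) If $L=3$ and $\alpha>0$, then for all weights and labels, $\mathcal N^{(1)}\ge\frac\alpha2\kappa_2\|W_3\|\,\|r\|$.*

*(iii) If $L=3$ and $\alpha>0$, there are labels and a stationary point with $\|W_1\|_F=\|W_2\|_F=\|W_3\|_F=1$ and $\|r\|\ge\frac12$ at which $\max(\mathcal N^{(1)},\mathcal N^{(2)})\le C/\Lambda$.*

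By (i), the first-layer NCF vanishes only if each sample is either fitted exactly or has zero back-propagated gradient. By (ii), in a three-layer Leaky ReLU network with $W_3\ne0$, it vanishes only at zero loss. This proves, at depth three, the behavior observed by Kumar and Haupt.

Part (iii) shows that the order in (ii) is attained. Hence the gain that a third layer provides at the origin can be lost at a sparse saddle point. The proof is in Appendix B.4.

## 4 Neuron Pursuit

We now consider two-layer NP. Let $r_k$ be the residual after $k$ neurons have been added, so that $r_0=y$. The next iteration chooses $(a,b)$ with $\|a\|^2+b^2=1$ and a large value of
$$\mathcal N_k=b\sum_i r_{k,i}\,\sigma(a^\top x_i).$$
It appends the neuron $(\delta_ka,\delta_kb)$ and then trains all the weights. By Theorem 4, an exact maximizer satisfies $\mathcal N_k\ge c_0\nu(r_k)$ for a constant $c_0>0$. We need only this inequality.

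**Theorem 6.** *Under Assumption 1, the following holds w.h.p. for all $y\in\mathbb R^n$. Suppose that $\mathcal N_k\ge c_0\nu(r_k)$ and $\delta_k^2=2d\,\mathcal N_k/n$ for all $k$, and that no training phase increases the loss. Then*
$$\|r_k\|^2\le\Big(1-\frac{2c_0^2\,d}{n\Lambda^2}\Big)^k\|y\|^2.$$
*If each training phase also ends at a stationary point, then, with $R=\max(\|y\|,\Lambda\|y\|_\infty)$,*
$$\|r_k\|^2\le\frac{nR^2}{2c_0^2\,d\,k}.$$

**Proof.** We use the standard recursion for greedy approximation (DeVore and Temlyakov, 1996). The new neuron adds $\delta_k^2u$ to the output, where $u=b\,\sigma(X^\top a)$. By Lemma 8(a), $\|u\|^2\le\|X\|^2/4\le n/(2d)$. Hence
$$\|r_{k+1}\|^2\le\|r_k\|^2-2\delta_k^2\mathcal N_k+\frac{n\delta_k^4}{2d}\le\|r_k\|^2-\frac{2c_0^2d}{n}\,\nu(r_k)^2.$$
The first claim follows from $\nu(r)\ge\|r\|/\Lambda$.

At a stationary point the residual is orthogonal to the output. Since $y/R\in\mathcal B$, this gives $\|r_k\|^2=r_k^\top y\le R\,\nu(r_k)$. Thus $\|r_k\|^{-2}$ increases by at least $2c_0^2d/(nR^2)$ in each iteration, which proves the second claim. ∎

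For arbitrary labels in $\{\pm1\}$, NP therefore reaches relative error $\epsilon$ with
$$O\Big(\frac nd\,\min\big\{\epsilon^{-2},\ \Lambda^2\log(1/\epsilon)\big\}\Big)$$
neurons. For comparison, exact interpolation of generic labels needs $n/(d+1)$ neurons, by a parameter count.

**Remark 7.** A suitable neuron can be found by sampling. Let $F(a)=\sum_ir_i|a^\top x_i|$. Appendix B.1 constructs from $r$ six random vectors which, after scaling, have $\mathbb E\|a\|^2\le1$. One of them has $\mathbb E|F(a)|\ge2c\,\nu(r)$. Since $|F(a)|\le\|X\|\|r\|\|a\|$, Cauchy–Schwarz gives
$$\mathbb P\big(|F(a)|\ge c\,\nu(r)\|a\|\big)\ge\frac{c^2d}{2n\Lambda^2}.$$
On this event, one of $\pm a$ gives the required neuron. So $O(\frac nd\Lambda^2\log\frac1\eta)$ restarts from these distributions succeed with probability $1-\eta$.

## 5 Conclusion

On random inputs, the worst-case NCF is set by a single hidden outlier. Its order is $1/\log(n/d)$ for two layers, with a leading coefficient given by Bernstein's constant, and $1/\sqrt{\log(n/d)}$ for all greater depths.

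Several questions remain. We have not determined the leading constant for $L\ge3$, and we do not treat powers of ReLU. Our convergence rate is for two layers and a prescribed $\delta_k$. In deeper networks a new neuron can flip later gates, so Theorem 5 alone does not give a rate. We also do not know whether gradient ascent from uniform restarts finds neurons as good as those of Remark 7.

## Appendix A. Key Lemmata

All $o(\cdot)$ terms below are uniform over the residuals and test vectors involved. For $v\in\mathbb R^n$, put
$$\ell_i=\Big(\sum_{j\ne i}v_j^2G_{ij}^2\Big)^{1/2},\qquad\bar\ell_i=(\ell_i-4/\sqrt d)_+,\qquad\mu=4\sqrt{\log n/d}.$$

**Lemma 8.** *Under Assumption 1, the following hold w.h.p.*

*(a) $|G_{ij}|\le\mu$ for all $i\ne j$, and $\frac n{2d}I\preceq XX^\top\preceq\frac{2n}dI$.*

*(b) $\sum_{i\ne j}e^{dG_{ij}^2/16}\le2n$ for every $j$.*

*(c) $\|\bar\ell\|\le C\log n/\sqrt d$ for every $v$ with $\|v\|\le1$ and $\|v\|_\infty\le d^{-1/4}$.*

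**Proof.** Let $x$ be uniform on the sphere, $V$ a fixed matrix and $t\ge0$. Writing $g=\|g\|x$, Jensen's inequality gives
$$\mathbb E\,e^{td\|V^\top x\|^2}\le\mathbb E\,e^{t\|V^\top g\|^2}.$$
In particular $\mathbb E\,e^{dG_{ij}^2/4}\le\sqrt2$, and a union bound gives the first part of (a). The standard singular value bounds for Gaussian matrices give $\|\frac dnXX^\top-I\|=o(1)$ w.h.p., which implies the second part.

Given $x_j$, the terms in (b) are independent, with mean at most $1.1$ and bounded fourth moment. So (b) fails for a given $j$ with probability $O(n^{-2})$.

For (c), let $m=\lceil\log n\rceil$. For a set $S$ of size $m$, put $Y_i=\frac dm\sum_{j\in S\setminus\{i\}}G_{ij}^2$. Condition on $X_S$ with $\|X_S\|^2\le2$, which holds under (a). For $i\notin S$ we have $\mathbb E\,e^{mY_i/8}\le2^{m/2}$, and hence
$$\mathbb E\,e^{(Y_i-16)_+/8}\le1+2^{m/2}e^{-2m}\le1+1/n.$$
Therefore $\sum_{i\notin S}(Y_i-16)_+$ exceeds $16m\log n$ with probability at most $e\,n^{-2m}$. For $i\in S$, (a) gives $Y_i\le16\log n$. By a union bound, w.h.p. the function
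$$w\mapsto\sum_i\Big(d\sum_{j\ne i}w_jG_{ij}^2-16\Big)_+$$
is at most $32m\log n$ at every point $\mathbf 1_S/m$.

This function is convex and non-decreasing, and $(v_j^2)_j$ is dominated by a convex combination of these points. Since $\bar\ell_i^2\le(\ell_i^2-16/d)_+$, (c) follows. ∎

The next lemma is the dual form of Lemma 1. Pairs of distributions that are hard to distinguish but have different absolute means were used by Lepski et al. (1999) and by Cai and Low (2011), whose estimation bounds also involve $\beta$.

**Lemma 9.** *(a) There is an even entire function $B$, real on $\mathbb R$, with $\sup_{\mathbb R}||w|-B(w)|=\beta$ and $|B(w)|\le C(1+|w|)^Ce^{|\mathrm{Im}\,w|}$.*

*(b) For each $\epsilon\in(0,1)$ there are symmetric random variables $\zeta^\pm$ with all moments finite, whose characteristic functions agree on $[-1,1]$, such that*
$$\theta:=\mathbb E|\zeta^+|-\mathbb E|\zeta^-|\ge2(1-\epsilon)\beta.$$
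*Moreover, if a vector-valued function $F$ is analytic and satisfies $\|F\|\le1$ on the strip $|\mathrm{Im}\,w|\le T$, then $\|\mathbb EF(\zeta^+)-\mathbb EF(\zeta^-)\|\le C_\epsilon e^{-T}$.*

**Proof.** Let $\mathcal D$ be the space of real functions whose Fourier transforms are smooth and compactly supported outside $[-1,1]$. By the Paley–Wiener–Schwartz theorem, a function of polynomial growth annihilates $\mathcal D$ exactly when it agrees almost everywhere with an entire function of exponential type at most one. That entire function then obeys the growth bound in (a).

By Hahn–Banach, the norm of $\phi\mapsto\int|w|\phi$ on $(\mathcal D,\|\cdot\|_1)$ therefore equals the infimum in Lemma 1, and this infimum is attained. Symmetrizing a minimizer gives (a).

For (b), choose an even $\phi\in\mathcal D$ with $\|\phi\|_1=2$ and $\int|w|\phi\ge2(1-\epsilon)\beta$. Since $\int\phi=0$, its positive and negative parts are probability densities. Let $\zeta^\pm$ have these densities.

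It remains to prove the last claim. Write $\phi=\phi_1+\phi_2$, with spectra in $[1,\infty)$ and $(-\infty,-1]$. Then $\phi_1(w+iT)$ is $e^{-T}e^{iw}$ times the Poisson integral of $e^{-iw}\phi_1(w)$. Its $L^1$ norm is thus at most $e^{-T}\|\phi_1\|_1$. Shift the contour of $\int F\phi_1$ up by $T$, and that of $\int F\phi_2$ down by $T$. ∎

We also use two standard facts. First, for an integrable random variable $V$,
$$\mathbb E|V|=\frac2\pi\int_0^\infty\frac{1-\mathrm{Re}\,\mathbb Ee^{i\omega V}}{\omega^2}\,d\omega.\tag{2}$$
Second, let $h_m$ be the orthonormal Hermite polynomials. If $Z,Z'$ are standard Gaussians with correlation $s$, then $\mathbb Eh_m(Z)h_{m'}(Z')=s^m\mathbf 1_{m=m'}$. Moreover,
$$|z|=\sum_{m\text{ even}}c_mh_m(z),\qquad\sum_mc_m^2=1,\qquad c_m^2\ge c\,(m+1)^{-3}\quad(m\text{ even}).\tag{3}$$

## Appendix B. Proofs Omitted from Section 3

Define
$$M(r)=\max_{\|a\|=1}\Big|\sum_ir_i|a^\top x_i|\Big|.$$
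Since $\sigma(z)+\sigma(-z)=(1-\alpha)|z|$, we have $N_2\ge\frac{1-\alpha}2M$.

We say that $u\in\mathbb R^n$ has *cost at most $R$* if $|r^\top u|\le R\,M(r)$ for all $r$. Costs are subadditive. For a random vector $a$, the vector $(\mathbb E|a^\top x_i|)_i$ has cost at most $\mathbb E\|a\|$.

### B.1 Proof of Theorem 4

On the event of Lemma 8, we prove the stronger bound
$$M(r)\ge c\,\nu(r)\qquad\text{for all }r.\tag{4}$$
We say that $u$ *approximates* $v$ if $|u_i-v_i|\le|v_i|/4+e_i$ for all $i$, where $\|e\|=o(1/\Lambda)$. Large and small entries need different constructions.

**Lemma 10.** *There is a constant $A$ with the following property. Suppose $v\in\mathcal B$, and its nonzero entries either all exceed $d^{-1/4}$ in magnitude or all have magnitude in $(A/\sqrt d,\,d^{-1/4}]$. Then $v$ is approximated by a vector of cost at most $C$.*

**Proof.** Take independent copies $\zeta_j^\pm$ of the variables in Lemma 9(b), with $\epsilon=\frac12$. Define
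$$a^\pm=\frac4{\sqrt d}\,g+\sum_{j:\,v_j\neq0}|v_j|\,\zeta_j^{\pm\mathrm{sign}(v_j)}x_j,\qquad u_i=\frac{\mathbb E|x_i^\top a^+|-\mathbb E|x_i^\top a^-|}{\theta}.$$
Since $\mathbb E\|a^\pm\|^2\le C$, the cost of $u$ is at most $C$.

Suppose $v_i\ne0$. Keeping only the term $j=i$ gives $|u_i-v_i|\le C_1(d^{-1/2}+\ell_i)$. In the first case of the lemma this is $o(|v_i|)$, since $\ell_i\le\mu$. In the second case it is at most $|v_i|/4+C_1\bar\ell_i$ if $A=20C_1$, and Lemma 8(c) applies.

Suppose $v_i=0$, and put $\eta_i=\max_j|v_jG_{ij}|$. The characteristic functions of $x_i^\top a^\pm$ agree for $|\omega|\le1/\eta_i$, and both are bounded by $e^{-8\omega^2/d}$. So (2) gives $|u_i|\le C\eta_ie^{-8/(d\eta_i^2)}$. Since $|v_j|\le1/\Lambda$,
$$u_i^2\le C\sum_{j\ne i}v_j^2\,G_{ij}^2\,e^{-16\Lambda^2/(dG_{ij}^2)}.$$
For $t>0$ we have $t\le32e^{t/32}$ and $t/32+16\Lambda^2/t\ge\sqrt2\Lambda$. Hence $te^{-16\Lambda^2/t}\le32e^{t/16-\sqrt2\Lambda}$. By Lemma 8(b),
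$$\sum_{i:\,v_i=0}u_i^2\le C\,\frac nd\,e^{-\sqrt2\Lambda}=o(\Lambda^{-2}).\qquad∎$$

For small entries we perturb a Gaussian neuron in a data-dependent direction, an idea we take from Bubeck et al. (2020). We control the cross terms by a Taylor expansion familiar from work on bounded independence (Kane et al., 2010).

**Lemma 11.** *Every $v$ with $\|v\|\le1$ and $\|v\|_\infty\le A/\sqrt d$ is approximated by a vector of cost at most $C$.*

**Proof.** Let $K=\lceil30q\rceil$. Since the sign function is not a polynomial, Hahn–Banach gives $\psi:\mathbb R\to[-1,1]$ with
$$\mathbb E[\psi(Z)Z^m]=0\quad(0\le m<K),\qquad\vartheta:=\mathbb E[\psi(Z)\,\mathrm{sign}Z]>0.$$
Let $z_j=g^\top x_j$. Given $g$, let $\xi_j\in\{\pm1\}$ be independent with means $\psi(z_j)$. Put $\eta=\vartheta/(8(A+5))$ and $t=\eta\sqrt d\,v$. With an independent Gaussian vector $g'$, define
$$a^\pm=g+\eta g'\pm\sum_jt_j\xi_jx_j,\qquad u_i=\frac{\mathbb E|x_i^\top a^+|-\mathbb E|x_i^\top a^-|}{2\vartheta\eta\sqrt d}.$$

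*Step 1: the signs are nearly independent.* Let $D=2\lceil\log^4n\rceil$. We claim that if $i\notin S$, $1\le|S|\le D$ and $|F|\le1$, then
$$\Big|\mathbb E\,F(z_i,\xi_i)\prod_{j\in S}\xi_j\Big|\le2n^{-5|S|}.\tag{5}$$
Averaging over the signs leaves a function of $(z_j)_{j\in S\cup\{i\}}$ that is bounded by one. It has no Hermite components of degree below $K|S|$.

These variables have covariance $I+\Delta$, with $\|\Delta\|_F\le(D+1)\mu\le d^{-1/3}$. Their density relative to the standard Gaussian has Hermite generating function $w\mapsto e^{w^\top\Delta w/2}$. Its odd components therefore vanish, and its component of degree $2m$ has squared norm at most
$$\frac{(2m)!}{(2^mm!)^2}\|\Delta\|_F^{2m}\le d^{-2m/3}.$$
Cauchy–Schwarz bounds the left side of (5) by $2d^{-K|S|/6}\le2n^{-5|S|}$, as claimed.

In particular, $\mathbb E\|\sum_jt_j\xi_jx_j\|^2\le2\|t\|^2$. Thus $\mathbb E\|a^\pm\|^2\le Cd$, and $u$ has cost at most $C$.

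*Step 2: replacing the signs.* Fix $i$, and let $U=\sum_{j\ne i}t_jG_{ij}\xi_j$. Define $\widetilde U$ in the same way, using uniform signs independent of each other and of everything else. Its variance is $\eta^2d\,\ell_i^2\le16\log n$.

Let $p$ be a polynomial of degree at most $D$. In the multilinear expansion of $p(U)$ in the signs, the constant coefficient is $\mathbb Ep(\widetilde U)$, and every coefficient has modulus at most $\mathbb E|p(\widetilde U)|$. Summing (5) over $S$ gives
$$\big|\mathbb E[Fp(U)]-\mathbb E[Fp(\widetilde U)]\big|\le4n^{-4}\,\mathbb E|p(\widetilde U)|.\tag{6}$$

Let $|\omega|\le\log n$. The Taylor polynomial of $e^{i\omega U}$ of degree $D-1$ has error at most $p_0(U)=(\omega U)^D/D!$. Comparison with Gaussian moments gives
$$\mathbb Ep_0(\widetilde U)\le\frac{(8\log^3n)^{D/2}}{(D/2)!}\le n^{-4}.$$
Applying (6) to $p_0$ and to the Taylor polynomial yields $|\mathbb EFe^{i\omega U}-\mathbb EFe^{i\omega\widetilde U}|\le Cn^{-4}$.

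Put $Y=\eta\,x_i^\top g'+\widetilde U$, which is symmetric and independent of $(z_i,\xi_i)$. The characteristic functions of $x_i^\top a^\pm$ and $z_i\pm t_i\xi_i+Y$ differ by at most $Cn^{-4}$ for $|\omega|\le\log n$. The same holds for larger $|\omega|$, because both contain the factor $e^{-\eta^2\omega^2/2}$. Both variables have second moment $O(d)$. Splitting (2) at $\omega=n^{-2}$ shows that their absolute means differ by $O(1/n)$.

*Step 3: the main term.* We have
$$\mathbb E|z_i+t_i\xi_i+Y|-\mathbb E|z_i-t_i\xi_i+Y|=\int_{-t_i}^{t_i}\mathbb E\big[\xi_i\,\mathrm{sign}(z_i+w\xi_i+Y)\big]\,dw.$$
The integrand differs from $\vartheta$ by at most
$$2\,\mathbb P(|z_i|\le|t_i|+|Y|)\le2(|t_i|+\mathbb E|Y|)\le2\eta\big(A+5+\sqrt d\,\bar\ell_i\big).$$
Hence $|u_i-v_i|\le|v_i|/4+\bar\ell_i+O(1/n)$, and Lemma 8(c) completes the proof. ∎

To prove (4), let $v\in\mathcal B$ attain $\nu(r)$. Split $v$ into three disjointly supported parts at the magnitudes $A/\sqrt d$ and $d^{-1/4}$, and let $u$ be the sum of their approximations. Then $u$ has cost at most $C$, and $u-v\in\frac12\mathcal B$ for large $d$. Therefore $C\,M(r)\ge r^\top u\ge\nu(r)/2$. ∎

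### B.2 Proof of Theorem 2

Fix $\epsilon\in(0,\frac12]$ and put $\rho=1-\epsilon$. Constants may depend on $\epsilon$ in this proof.

**Upper bound.** Let $\tau=2(1-\epsilon)\Lambda/\pi$. For $|z|<1$, put $w(z)=\operatorname{artanh}z$ and
$$Q(z)=\frac z{w(z)}\cdot\frac{B(\tau w(z))}{\tau}.$$
This function is even and analytic in the disc. For real $z$ we have $0<z/w(z)\le1$, so $||z|-Q(z)|\le\beta/\tau$. Since $|\mathrm{Im}\,w(z)|<\pi/4$, we have $|Q|\le C\tau^Ce^{\pi\tau/4}$ on the circle $|z|=\sqrt\rho$.

Write $Q_\rho(s)=Q(\rho s)/\rho=\sum_mq_ms^m$. Using Cauchy's estimates for the coefficients, we obtain
$$\sup_{s\in[-1,1]}\big||s|-Q_\rho(s)\big|\le\frac\beta{\rho\tau},\qquad|q_m|\le C\tau^Ce^{\pi\tau/4}\rho^{m/2}.\tag{7}$$

Define $\varphi=h_1+\sum_{m\text{ even}}(q_m/c_m)h_m$, and condition on $x_1$. For a unit vector $a$ with $s=a^\top x_1$,
$$\mathbb E\big[\varphi(g^\top x_1)\,\sigma(a^\top g)\big]=\tfrac{1+\alpha}2s+\tfrac{1-\alpha}2Q_\rho(s).\tag{8}$$
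By (3), (7) and the recurrence $zh_m=\sqrt{m+1}\,h_{m+1}+\sqrt m\,h_{m-1}$,
$$\eta^2:=\frac{\mathbb E[\varphi(g^\top x_1)^2\|g\|^2]}{n-1}\le C\,\frac dn\,\tau^Ce^{\pi\tau/2}\le C\Lambda^Ce^{-\epsilon\Lambda}=o(\Lambda^{-2}).$$

For $i\ge2$, realize the inputs as $x_i=g_i/\|g_i\|$ with independent Gaussian vectors $g_i$. Set
$$r^\circ_1=1,\qquad r^\circ_i=-\frac{\varphi(g_i^\top x_1)\,\|g_i\|}{n-1}\quad(i\ge2).\tag{9}$$
Then $\sum_ir_i^\circ\sigma(a^\top x_i)$ is $\sigma(s)$ minus the empirical version of (8).

By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), the supremum over unit $a$ of the sampling error has expectation at most $4\eta$. So w.h.p.
$$N_2(r^\circ)\le\frac{1-\alpha}2\cdot\frac\beta{\rho\tau}+o(1/\Lambda).$$
Since $\|r^\circ\|\ge1$ and $\epsilon$ is arbitrary, the upper bound follows.

**Lower bound.** Let $\|r\|=1$. Since $\pi\beta/2<1$, we may assume $M(r)\le1/\Lambda$. Then (4) gives $\nu(r)\le C_0/\Lambda$.

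*Step 1: finitely many entries matter.* Let $k=\lceil C_0^2/\epsilon\rceil$, and let $S$ index the $k$ entries of $r$ of largest magnitude. For large $d$, we have $\mathrm{sign}(r_S)/\Lambda\in\mathcal B$. Hence $\|r_S\|_1\le C_0$, and the other entries have magnitude at most $C_0/k$.

It follows that $k\,r_{S^c}/(C_0\Lambda)\in\mathcal B$, which gives $\|r_{S^c}\|^2\le C_0^2/k\le\epsilon$. Therefore
$$\|r_S\|_1\ge\|r_S\|^2\ge1-\epsilon.\tag{10}$$

*Step 2: a signed measure with small moments.* Let $\tau=2(1+\epsilon)\Lambda/\pi$, and take $\zeta^\pm$ from Lemma 9(b). Let $\lambda^\pm$ be the law of $\rho\tanh(\zeta^\pm/\tau)$, and let $\tilde\lambda^\pm$ be its restriction to $[-\epsilon/k,\epsilon/k]$. For $\chi\in\{\pm1\}^k$, define
$$\lambda_\chi=\sum_{j=1}^k\Big(\bigotimes_{l<j}\tilde\lambda^{\chi_l}\Big)\otimes\big(\lambda^{\chi_j}-\lambda^{-\chi_j}\big)\otimes\Big(\bigotimes_{l>j}\tilde\lambda^{-\chi_l}\Big).$$
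This measure is supported in the unit ball of $\mathbb R^k$.

Without the restrictions, the sum would telescope to $\bigotimes_j\lambda^{\chi_j}-\bigotimes_j\lambda^{-\chi_j}$. The restrictions change it by $O(\tau^{-2})$ in total variation. Thus $\lambda_\chi$ has total variation at most $2+o(1)$, and dominated convergence gives
$$\int|s_j|\,d\lambda_\chi(s)=\chi_j\,\frac{\rho\theta+o(1)}\tau.\tag{11}$$

In the $j$th summand, fix the other coordinates and put $s_j=\rho\tanh(w/\tau)$. On the strip $|\mathrm{Im}\,w|\le\pi\tau/4$, we have $|s_j|\le\rho$ and hence $\|s\|\le1$. Lemma 9(b) therefore gives
$$\Big\|\int s^{\otimes m}\,d\lambda_\chi(s)\Big\|_F\le Ce^{-\pi\tau/4}\qquad\text{for all }m.$$

For $t\in\mathbb R^k$, define
$$\Psi_\chi(t)=\int\mathbb E\big|s^\top t+\sqrt{1-\|s\|^2}\,Z\big|\,d\lambda_\chi(s).$$
The integrand equals $\sum_mc_m\|s\|^mh_m(s^\top t/\|s\|)$. For a standard Gaussian $t$, orthogonality gives
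$$\mathbb E\,\Psi_\chi(t)^2=\sum_mc_m^2\,\Big\|\int s^{\otimes m}d\lambda_\chi\Big\|_F^2\le Ce^{-(1+\epsilon)\Lambda}.\tag{12}$$

*Step 3: evaluation on the sample.* Identify $S$ with $\{1,\dots,k\}$. Put $a_s=X_Ss+\sqrt{1-\|s\|^2}\,g/\sqrt d$ and $t_i=\sqrt d\,X_S^\top x_i$, and define
$$u_i=\int\mathbb E|a_s^\top x_i|\,d\lambda_\chi(s)=\frac{\Psi_\chi(t_i)}{\sqrt d}.$$
Since $\mathbb E\|a_s\|^2\le1+k\mu$, the cost of $u$ is at most $2+o(1)$. For $j\in S$ we have $\mathbb E|a_s^\top x_j|=|s_j|+O(\mu)$. So (11) gives $u_j=\chi_j(\rho\theta+o(1))/\tau$.

We bound the other entries for all choices of $S$ and $\chi$ at once. Fix one choice, and condition on $X_S$ with $\|X_S^\top X_S-I\|\le k\mu$.

If $X_S$ were orthonormal, the density of $t_i$ would be proportional to $(1-\|t\|^2/d)_+^{(d-k-2)/2}$. The actual law is the image of this one under a linear map within $O(\mu)$ of the identity. On the ball $\|t\|^2\le16k\log n$, its density is therefore at most $C$ times the Gaussian density.

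The variables $u_i^2\,\mathbf 1\{\|t_i\|^2\le16k\log n\}$, for $i\notin S$, are independent and bounded by $C\log n/d$. By (12), their means sum to at most $Ce^{-\epsilon\Lambda}$. By Chernoff's bound, with probability at least $1-n^{-2k}$ their sum is at most
$$Ce^{-\epsilon\Lambda}+C\log^2n/d=o(\Lambda^{-2}).$$
Take a union bound over the at most $(2n)^k$ choices. Under Lemma 8(a) all the indicators equal one. Hence w.h.p. $\|u_{S^c}\|=o(1/\Lambda)$ for every choice.

Now let $\chi$ be the signs of $r_S$, chosen arbitrarily at zero entries. From $(2+o(1))M(r)\ge r^\top u$, we obtain
$$\Lambda M(r)\ge\frac{(1-\epsilon)^2}{1+\epsilon}\cdot\frac{\pi\beta}2\,\|r_S\|_1-o(1).\tag{13}$$
Together with (10) and $N_2\ge\frac{1-\alpha}2M$, this proves the lower bound.

Finally, suppose $r$ attains $\kappa_2$. Then $\Lambda M(r)\le\pi\beta/2+o(1)$, so (13) gives $\|r_S\|_1\le1+O(\epsilon)$. By (10), $\|r\|_\infty\ge\|r_S\|^2/\|r_S\|_1\ge1-O(\epsilon)$, with absolute implied constants. ∎

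### B.3 Proof of Theorem 3

**Upper bound.** Let $\eta=\sqrt{3\Lambda/(2d)}$ and $S=\{i\ge2:G_{1i}\ge\eta\}$. Each index belongs to $S$ independently, with probability $e^{-(3/4+o(1))\Lambda}$. Hence $|S|/d\to\infty$ in probability.

Write $x_i=G_{1i}x_1+(1-G_{1i}^2)^{1/2}z_i$. Given $x_1$ and $S$, the $z_i$ are independent uniform unit vectors in $x_1^\perp$. The matrix $V$ with columns $z_i$, $i\in S$, thus satisfies $\|V\|^2\le(1+o(1))|S|/d$ w.h.p.

Define $r_1=1$, $r_i=-1/(|S|G_{1i})$ for $i\in S$, and $r_i=0$ otherwise. Consider any network with $\prod_l\|W_l\|_F\le1$, rescaled so that $\|W_1\|_F=1$. It is positively homogeneous in $x$, and $|\mathcal H(x)-\mathcal H(x')|\le\|W_1(x-x')\|$. Therefore
$$r^\top\mathcal H(X)=\frac1{|S|}\sum_{i\in S}\big(\mathcal H(x_1)-\mathcal H(x_i/G_{1i})\big)\le\frac1{\eta|S|}\sum_{i\in S}\|W_1z_i\|\le\frac{\|V\|}{\eta\sqrt{|S|}}\le\frac1{\sqrt\Lambda}.$$
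Since $\|r\|\ge1$, this proves the upper bound.

**Lower bound.** Let $f(x)=\mathbb E|a^\top x|-\mathbb E|a'^\top x|$, where $\mathbb E\|a\|+\mathbb E\|a'\|\le R$. Replace the expectations by sample averages and balance each neuron. On the inputs, this exhibits $f$ as a limit of two-layer networks with $\|W_1\|_F\|W_2\|_F\le2R/(1-\alpha)+o(1)$.

Appending scalar weights $W_3=\dots=W_L=1$ composes such a network with $\sigma_\gamma(z)=\max(z,\gamma z)$, where $\gamma=\alpha^{L-2}\le\alpha$. Since
$$z_+=\frac{\sigma_\gamma(z)+\gamma\,\sigma_\gamma(-z)}{1-\gamma^2},$$
we obtain, for every $L\ge3$,
$$\Big|\sum_ir_if(x_i)_+\Big|\le\frac{2R}{(1-\alpha)^2}\,N_L(r).\tag{14}$$
Taking $a$ deterministic and $a'=0$ gives $N_L\ge cM$.

Let $\|r\|=1$. Split $r$ into its entries of magnitude at most $d^{-1/4}$, its larger positive entries, and its larger negative entries. One of these parts has squared norm at least $\frac13$. If it is the first, then $\nu(r)\ge\frac13$, and (4) gives $N_L(r)\ge c$.

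Otherwise, replacing $r$ by $-r$ if needed, we may assume it is the positive part, which we call $v$. Take
$$f(x)=\Big(\sum_jv_j^2(x_j^\top x)^2\Big)^{1/2}-\sqrt{32\Lambda/d}\;\|x\|.$$
This has the required form, with $a=\sqrt{\pi/2}\sum_jv_jZ_jx_j$, $a'=\sqrt{16\pi\Lambda/d}\,g$ and $R\le C\sqrt\Lambda$.

On the support of $v$ we have $f(x_j)\ge v_j/2$. Off the support,
$$f(x_i)_+^2\le\sum_jv_j^2\big(G_{ij}^2-32\Lambda/d\big)_+\le\frac{16}d\sum_jv_j^2\,e^{dG_{ij}^2/16-2\Lambda}.$$
By Lemma 8(b), these terms sum to at most $32e^{-\Lambda}$. Thus $\sum_ir_if(x_i)_+\ge\frac16-o(1)$, and (14) gives $N_L(r)\ge c/\sqrt\Lambda$. ∎

### B.4 Proof of Theorem 5

By homogeneity in (1),
$$\mathcal N^{(1)}=\tfrac12\max_{\|b\|=1}N_2\big(\mathrm{diag}(r)Pb\big),$$
which proves (i).

For $L=3$ we have $p_{1,i}=D_iW_3^\top$, where $D_i$ is diagonal with entries in $[\alpha,1]$. If $W_3\ne0$, the choice $b=W_3^\top/\|W_3\|$ gives $p_{1,i}^\top b\ge\alpha\|W_3\|$ for all $i$. This proves (ii).

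For (iii), take $W_1=x_1^\top$ and $W_2=W_3=1$. Let $\gamma_i=\sigma'(G_{1i})$ and $\Gamma=\mathrm{diag}(\gamma_i)$. Then $\mathcal H(x_i)=\gamma_i^2G_{1i}$ and $p_{1,i}=\gamma_i$.

Let $r^\circ$ be the vector (9), with $\epsilon=\frac12$. Given $x_1$, the vector $z=X\Gamma r^\circ$ has mean $\frac{1-\alpha}2(1-Q_\rho(1))\,x_1$, by (8). Its total variance is at most the quantity $\eta^2=o(\Lambda^{-2})$ of Appendix B.2. So (7) gives $\|z\|\le C/\Lambda$ w.h.p.

Let $u$ be the minimum-norm solution of $X\Gamma u=z$. By Lemma 8(a), $\|u\|\le C\sqrt{d/n}/\Lambda$, and so $N_2(u)\le\|X\|\|u\|\le C/\Lambda$. Choose the labels so that the residual is $r=\Gamma^{-1}(r^\circ-u)$. Then $\|r\|\ge\frac12$ and $X\Gamma^2r=0$.

The gradient of the loss is $-X\Gamma^2r$ in $W_1$, and $-x_1^\top X\Gamma^2r$ in each of $W_2$ and $W_3$. The point is therefore stationary. Finally, since $\sigma(\pm\sigma(G_{1i}))=\gamma_i\sigma(\pm G_{1i})$,
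$$\mathcal N^{(2)}\le\mathcal N^{(1)}=\tfrac12N_2(r^\circ-u)\le C/\Lambda.\qquad∎$$

## References

- I. Bantzis, J. B. Simon and A. Jacot (2025). Saddle-to-saddle dynamics in deep ReLU networks: low-rank bias in the first saddle escape. arXiv:2505.21722.
- S. Bernstein (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37.
- S. Bernstein (1938). Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.* 2.
- S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- R. A. DeVore and V. N. Temlyakov (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* 5.
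- A. Jacot, F. Ged, B. Şimşek, C. Hongler and F. Gabriel (2021). Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
- D. M. Kane, J. Nelson and D. P. Woodruff (2010). On the exact space complexity of sketching and streaming small norms. *SODA*.
- A. Kumar and J. Haupt (2025). Learning neural networks by Neuron Pursuit. arXiv:2509.12154.
- D. Kunin et al. (2025). Alternating gradient flows: a theory of feature learning in two-layer neural networks. arXiv:2506.06489.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Z. Li, Y. Luo and K. Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*.
- D. S. Lubinsky (2007). On the Bernstein constants of polynomial approximation. *Constr. Approx.* 25.
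- S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro (2024). Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.
- R. S. Varga and A. J. Carpenter (1985). On the Bernstein conjecture in approximation theory. *Constr. Approx.* 1.
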